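\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{\bf A Short Proof of Boundary Feedback Stabilization of the Heat
Equation with a Space Dependent, Time Analytic Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Jia's theorem on the heat equation
$u_t=u_{xx}+a(x,t)u$ in a rod. The coefficient is continuous in $x$ and
analytic in $t$, uniformly in $x$, and the theorem states that Dirichlet or
Neumann backstepping feedback gives a well posed system with an exponential
$H^1$ estimate of any prescribed rate on a compact time interval. The
difficulty lies in the control kernel, whose integral equation loses a time
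derivative. We show by one inequality that this equation is a contraction on
a space of bounded holomorphic functions. No majorant series, induction, or
estimate of higher time derivatives is needed. The same inequality treats a
Dirichlet and a Neumann condition at the uncontrolled end. If $a$ extends as
a bounded holomorphic function of $t$ to a neighborhood of fixed width of
$[0,\infty)$, the estimate holds for all $t\ge0$ with one constant.
\end{abstract}

\section{Introduction}

This paper concerns the stabilization, from one end of the rod, of the
equation
\begin{equation}\label{heat}
u_t(x,t)=u_{xx}(x,t)+a(x,t)u(x,t),\qquad 0<x<1 .
\end{equation}
The last term is a heat source whose strength varies in space and time.
Feedback laws of integral type were found for constant $a$ by Boskovic,
Krstic and Liu \cite{bkl}, for $a=a(x)$ by Balogh and Krstic \cite{bk} and Liu
\cite{liu}, and for $a=a(t)$ by Smyshlyaev and Krstic \cite{sk}. Jia
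\cite[Theorem 2.1]{jia} treated coefficients $a(x,t)$ that are analytic in $t$,
by combining Liu's transformation with a kernel constructed by Colton
\cite{col}.

The hard step is the existence of that kernel. Each successive approximation
involves the time derivative of the preceding one, and the known proofs
control all time derivatives of all approximations. Colton, followed by Jia,
does so with a calculus of dominant power series. Meurer and Kugi \cite{mk}
use inductive derivative bounds, which also cover certain Gevrey
coefficients. See \cite{survey} for a survey and \cite{bi} for a recent use
of successive approximations. Chen, Zheng and Zhu \cite{czz} avoid the
difficulty, with a different feedback, when $a=a_1(x)+a_2(t)$.

Our contribution is to replace this step by one inequality. Let $t$ range
over a complex domain that shrinks linearly as $x$ grows. The kernel at level
$x$ is an integral over the levels $s<x$. At level $s$, Cauchy's estimate for
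the time derivative costs a factor $1/(x-s)$, while the region of integration
has width at most $x-s$. The two factors cancel, and a contraction results.
Shrinking domains are the classical tool of Nagumo \cite{nag}, Ovsyannikov
\cite{ovs} and Walter \cite{wal} for the Cauchy--Kovalevskaya theorem, and
the exponential weights below are Bielecki's \cite{bie}. We have not seen the
cancellation used for this kernel. The feedback laws and the plan of
transforming to a damped heat equation are those of \cite{liu,jia}, but we
use no result of these papers.

Section \ref{dir} proves the main theorem. Section \ref{neu} gives the changes
for an insulated left end, and Section \ref{rem} contains some comments.

We now fix the notation. Let $\Omega=\{(x,y):0\le y\le x\le1\}$,
$H^i=H^i(0,1)$ and $H^0=L^2(0,1)$. The time interval $T$ is either $[0,t_0]$,
with any $t_0>0$, or $[0,\infty)$. Our hypothesis is the following.
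\begin{itemize}
\item[(A)] The function $a$ is real on $[0,1]\times T$ and, for some $r>0$,
extends to a bounded continuous function on
$[0,1]\times\{t\in\mathbb C:\operatorname{dist}(t,T)<2r\}$ that is
holomorphic in $t$.
\end{itemize}
This is the precise form of continuity in $x$ together with analyticity in
$t$, uniformly in $x$. In \cite{jia}, analyticity is used as a uniform bound
on the Taylor coefficients of $a$ at $t=0$. That gives (A) for every $t_0<1$,
with $2r<1-t_0$. The usual condition $|\partial_t^na|\le CR^nn!$ on
$[0,1]\times T$ also gives (A), with $2r<1/R$. In both cases the extension is
continuous by Vitali's theorem.

Solutions of heat equations are sought in the class $\mathcal S$ of those
$u\in C(T;H^1)$ which, for $t>0$, take values in $H^2$ and are continuously
differentiable in $L^2$. The equation and the boundary conditions are
required for $t>0$.

\section{Dirichlet Boundary Conditions}\label{dir}

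With $u(0,t)=u(1,t)=0$, equation \eqref{heat} has growing solutions when $a$ is
large and positive. To define the control, fix $\lambda>0$ and put
\[
q=a+\lambda,\qquad \xi=\frac{x+y}2,\qquad \eta=\frac{x-y}2 ,
\]
so that $\partial_\xi=\partial_x+\partial_y$ and
$\partial_\eta=\partial_x-\partial_y$. The kernel problem of \cite{jia} is
\begin{equation}\label{ker}
\left\{\begin{array}{l}
k_{\xi\eta}=k_t+q(y,t)k\quad\text{in }\Omega\times T,\\[2pt]
2k_\xi(x,x,t)=q(x,t),\\[2pt]
k(x,0,t)=0 .
\end{array}\right.
\end{equation}
Here $k_{\xi\eta}=\partial_\eta(k_\xi)$, which equals $k_{xx}-k_{yy}$ when $k$
is $C^2$. The arguments of $k$ are always $(x,y,t)$. A solution is required
to be real, with $k$, $k_x$, $k_y$, $k_t$ and $k_{\xi\eta}$ continuous and
bounded on $\Omega\times T$. It defines the Dirichlet feedback
\begin{equation}\label{fd}
u(1,t)=-\int_0^1k(1,y,t)u(y,t)\,dy
\end{equation}
and the Neumann feedback
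\begin{equation}\label{fn}
u_x(1,t)=-k(1,1,t)u(1,t)-\int_0^1k_x(1,y,t)u(y,t)\,dy .
\end{equation}
Either of them closes the system
\begin{equation}\label{sys}
u_t=u_{xx}+au,\qquad u(0,t)=0,\qquad u(x,0)=u^0(x).
\end{equation}
We call $u^0\in H^1$ \emph{compatible} if $u^0(0)=0$ and, when the Dirichlet
feedback is used, $u^0$ satisfies \eqref{fd} at $t=0$. The condition on
$u^0_x(1)$ that \cite{jia} imposes for the Neumann feedback is not needed.

\begin{theorem}\label{main}
Assume {\rm(A)} and let $\lambda>0$. Then \eqref{ker} has a solution. For any
solution $k$ and any compatible $u^0\in H^1$, the system \eqref{sys} with
\eqref{fd} or with \eqref{fn} has exactly one solution $u\in\mathcal S$, and
\begin{equation}\label{decay}
\|u(t)\|_{H^1}\le Me^{-\lambda t}\|u^0\|_{H^1},\qquad t\in T,
\end{equation}
with $M$ independent of $u^0$ and $t$.
\end{theorem}

The proof rests on two lemmas. The first constructs $k$. The second concerns
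the change of unknown $w=u+\int_0^xk\,u\,dy$, which will reduce the controlled
system to $w_t=w_{xx}-\lambda w$.

\begin{lemma}\label{lem1}
Under {\rm(A)}, problem \eqref{ker} has a solution.
\end{lemma}

\begin{proof}
Write $Lf=f_t+q(y,t)f$. Integrating \eqref{ker} in $\eta$ and then in $\xi$
leads to the equation $k=k_0+Pk$, where
\begin{equation}\label{int}
k_0=\frac12\int_\eta^\xi q(\alpha,t)\,d\alpha,\qquad
Pf=\int_\eta^\xi\!\!\int_0^\eta
(Lf)(\alpha+\beta,\alpha-\beta,t)\,d\beta\,d\alpha .
\end{equation}
Let $A$ bound $|q|$ on the complex domain in (A), and set $\mu=2(A+1/r)$,
\[
D_x=\{t\in\mathbb C:\operatorname{dist}(t,T)<(2-x)r\},\qquad
Q=\{(x,y,t):(x,y)\in\Omega,\ t\in D_x\}.
\]
Let $E$ be the Banach space of bounded continuous functions on $Q$ that are
holomorphic in $t$, with the norm $\|f\|_E=\sup_Qe^{-\mu x}|f|$. Clearly
$\|k_0\|_E\le A/2$.

Take $f\in E$ with $\|f\|_E\le1$, and $(x,y,t)\in Q$. In \eqref{int} put
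$s=\alpha+\beta$. Then $s\le x$, so $t\in D_s$ and the integration runs over a
compact subset of $Q$. Since $Q$ is open in $\Omega\times\mathbb C$, Cauchy's
formula shows that $Lf$, and hence $Pf$, is continuous on $Q$ and holomorphic
in $t$.

For $s<x$, the disc with center $t$ and radius $r(x-s)$ lies in $D_s$. By
Cauchy's estimate, the integrand in $Pf$ therefore satisfies
\[
|Lf|\le\Bigl(\frac1{r(x-s)}+A\Bigr)e^{\mu s}.
\]
For fixed $s$, the conditions $\alpha\le\xi$ and $\beta\le\eta$ confine
$\alpha$ to $[s-\eta,\xi]$, an interval of length $x-s$. As $x-s\le1$, we get
\begin{equation}\label{key}
|Pf(x,y,t)|\le\int_0^x(x-s)\Bigl(\frac1{r(x-s)}+A\Bigr)e^{\mu s}\,ds
\le\frac{1/r+A}{\mu}\,e^{\mu x}=\frac12e^{\mu x}.
\end{equation}
Thus $\|P\|\le1/2$, and $k=\sum_{n\ge0}P^nk_0$ is the only solution of
$k=k_0+Pk$ in $E$.

Now restrict to $t\in T$. Each term of the series is real. We have
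$|k|\le Ae^\mu$, and $|k_t|\le Ae^\mu/r$ by Cauchy's estimate, so $Lk$ is
continuous and bounded. In \eqref{int} the variables $\xi$ and $\eta$ occur
only as limits of integration. Hence $k_\xi$ and $k_\eta$ are continuous and
bounded, and
\begin{equation}\label{kxi}
k_\xi=\frac12q(\xi,t)+\int_0^\eta(Lk)(\xi+\beta,\xi-\beta,t)\,d\beta .
\end{equation}
Differentiating in $\eta$ gives the first line of \eqref{ker}, and setting
$\eta=0$ gives the second. Setting $\xi=\eta$ in \eqref{int} gives the third.
\end{proof}

\begin{remark}
The series $\sum P^nk_0$ is the one used in \cite{jia}, so the feedback laws
are the same. Its first $N$ terms approximate $k$ within $2^{-N}Ae^\mu$.
Moreover, $k$ is the only solution of \eqref{ker} that extends to complex $t$
in the manner of (A). Indeed, two such solutions lie in the same space $E$ if
$r$ is small, and both satisfy $k=k_0+Pk$ there by the identity theorem.
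\end{remark}

For a function $g$ on $\Omega$, write
$(V_g\phi)(x)=\int_0^xg(x,y)\phi(y)\,dy$. We omit the argument $t$ when it is
fixed.

\begin{lemma}\label{lem2}
Let $k$ satisfy the first two lines of \eqref{ker}, with the regularity
required of a solution, and let $K(t)=I+V_k$.
\begin{enumerate}
\item The operators $K(t)$ and $K(t)^{-1}$ are bounded on $H^0$, $H^1$ and
$H^2$, uniformly in $t\in T$. The map $u\mapsto Ku$ is a bijection of
$\mathcal S$.
\item For $\phi\in H^2$,
\begin{equation}\label{id}
(K\phi)''=K(\phi''+q\phi)+V_{k_t}\phi+k(x,0)\phi'(0)-k_y(x,0)\phi(0).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For smooth $\phi$, Leibniz's rule gives
\begin{align}
(V_k\phi)'&=k(x,x)\phi+V_{k_x}\phi,\label{d1}\\
(V_k\phi)'&=V_k\phi'+V_{k_\xi}\phi+k(x,0)\phi(0),\label{d2}\\
(V_{k_\xi}\phi)'&=-V_{k_\xi}\phi'+V_{k_{\xi\eta}}\phi
+2k_\xi(x,x)\phi-k_\xi(x,0)\phi(0).\label{d3}
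\end{align}
For \eqref{d2}, substitute $y=x-p$, $0\le p\le x$, before differentiating. For
\eqref{d3}, substitute $y=p-x$, $x\le p\le2x$. By density, \eqref{d1} holds
on $H^0$ and the other two formulas hold on $H^1$. They show that $V_k$ maps
$H^0$ to $H^1$ and $H^1$ to $H^2$, with bounds independent of $t$.

To prove 1, choose $\kappa>0$ with $|k|\le\kappa$. Then
$e^{-2\kappa x}|V_k\phi|$ is at most the convolution of
$e^{-2\kappa x}|\phi|$ with $\kappa e^{-2\kappa x}\mathbf 1_{x>0}$, a function
of integral $1/2$. So $V_k$ has norm at most $1/2$ for the equivalent norm
$\|e^{-2\kappa x}\phi\|_{L^2}$, and $K^{-1}$ exists and is uniformly bounded on
$H^0$. The identity $K^{-1}=I-V_kK^{-1}$ carries this to $H^1$ and then to
$H^2$. In operator norm, $K(t)$ is continuously differentiable on $H^0$, with
derivative $V_{k_t}$, and by \eqref{d1} it is continuous on $H^1$. Inversion
preserves both properties, so $K$ and $K^{-1}$ map $\mathcal S$ into itself.

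To prove 2, differentiate \eqref{d2}, using \eqref{d2} for the first term on
the right and \eqref{d3} for the second. The terms $\pm V_{k_\xi}\phi'$ cancel,
and
\[
(V_k\phi)''=V_k\phi''+V_{k_{\xi\eta}}\phi+2k_\xi(x,x)\phi
+k(x,0)\phi'(0)-k_y(x,0)\phi(0).
\]
By \eqref{ker}, the second and third terms add up to
$V_{k_t}\phi+K(q\phi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{lem1} provides a kernel. Given any kernel $k$, let
$u\in\mathcal S$ and $w=Ku$. Then $w(0,t)=u(0,t)$. When this value is zero,
the last two terms of \eqref{id} vanish for $\phi=u(t)$. Since
$w_t=Ku_t+V_{k_t}u$, we then have
\begin{equation}\label{conj}
w_t-w_{xx}+\lambda w=K(u_t-u_{xx}-au).
\end{equation}
Also, \eqref{fd} says that $w(1,t)=0$, and by \eqref{d1}, \eqref{fn} says that
$w_x(1,t)=0$. By Lemma \ref{lem2}, $K$ is thus a bijection from the solutions
of the controlled system onto those of
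\begin{equation}\label{target}
w_t=w_{xx}-\lambda w,\qquad w(0,t)=0,\qquad w(\cdot,0)=w^0:=K(0)u^0,
\end{equation}
with $w(1,t)=0$ or $w_x(1,t)=0$, respectively.

This problem is solved by separation of variables. Let $\omega_n=n\pi$ in the
first case and $\omega_n=(n-\frac12)\pi$ in the second, $n\ge1$. The functions
$\sin\omega_nx$ form an orthogonal basis of $L^2$. They also form an
orthogonal basis of $H^1_0$ in the first case and of $\{v\in H^1:v(0)=0\}$ in
the second. Compatibility puts $w^0$ in that space, so
$w^0=\sum c_n\sin\omega_nx$ in $H^1$, and
\[
w(x,t)=e^{-\lambda t}\sum_{n\ge1}c_ne^{-\omega_n^2t}\sin\omega_nx
\]
is a solution in $\mathcal S$. It is the only one, because the $n$th
coefficient of any solution satisfies $\dot c=-(\lambda+\omega_n^2)c$. By
orthogonality, $\|w(t)\|_{H^1}\le e^{-\lambda t}\|w^0\|_{H^1}$. This gives
\eqref{decay} with $M=\|K(0)\|\sup_{t\in T}\|K(t)^{-1}\|$, the operator norms
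being taken on $H^1$.
\end{proof}

\section{Neumann Boundary Conditions}\label{neu}

When the left end is insulated, the system is
\begin{equation}\label{sysn}
u_t=u_{xx}+au,\qquad u_x(0,t)=0,\qquad u(x,0)=u^0(x),
\end{equation}
and the kernel problem, with the same regularity as before, becomes
\begin{equation}\label{kern}
\left\{\begin{array}{l}
k_{\xi\eta}=k_t+q(y,t)k\quad\text{in }\Omega\times T,\\[2pt]
2k_\xi(x,x,t)=q(x,t),\\[2pt]
k_y(x,0,t)=0,\qquad k(0,0,t)=0 .
\end{array}\right.
\end{equation}
The term $k_t$ and the condition $k(0,0,t)=0$ are absent from
\cite[(3.2)]{jia}, but the transformation requires both. With this
correction, the following result contains Theorem 3.1 of \cite{jia}.

\begin{theorem}
Assume {\rm(A)} and let $\lambda>0$. Then \eqref{kern} has a solution. Let $k$
be any solution and let $u^0\in H^1$. If the Dirichlet feedback is used,
assume that $u^0$ satisfies \eqref{fd} at $t=0$. Then \eqref{sysn} with
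\eqref{fd} or with \eqref{fn} has exactly one solution $u\in\mathcal S$, and
\eqref{decay} holds with $M$ independent of $u^0$ and $t$.
\end{theorem}

\begin{proof}
Replace \eqref{int} by
\begin{align*}
k_0&=\frac12\int_0^\xi q(\alpha,t)\,d\alpha
+\frac12\int_0^\eta q(\beta,t)\,d\beta,\\
Pf&=\int_0^\xi\!\!\int_0^\eta
(Lf)(\alpha+\beta,|\alpha-\beta|,t)\,d\beta\,d\alpha .
\end{align*}
We still have $0\le\alpha\le\xi$ and $0\le\beta\le\eta$, so \eqref{key} holds
and $k=k_0+Pk$ has a solution in $E$. As before, it has the required
regularity and satisfies \eqref{kxi}, which gives the first two lines of
\eqref{kern}. Clearly $k(0,0,t)=0$. The new formulas are symmetric in $\xi$
and $\eta$, so $2k_y=k_\xi-k_\eta$ vanishes where $\xi=\eta$, that is, at
$y=0$.

For any solution $k$ and $w=Ku$, formula \eqref{d1} and $k(0,0,t)=0$ give
$w_x(0,t)=u_x(0,t)$. When this value is zero, the last two terms of
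\eqref{id} vanish and \eqref{conj} holds. We arrive at \eqref{target} with
$w_x(0,t)=0$ in place of $w(0,t)=0$, and finish as before with the functions
$\cos\omega_nx$, $n\ge1$. For \eqref{fd} take $\omega_n=(n-\frac12)\pi$, which
gives an orthogonal basis of $\{v\in H^1:v(1)=0\}$. For \eqref{fn} take
$\omega_n=(n-1)\pi$, which gives one of $H^1$.
\end{proof}

\section{Remarks}\label{rem}

On a bounded time interval, a factor $e^{\lambda t_0}$ could be absorbed in
$M$, and \eqref{decay} would then say little about decay. The proof above does
not do this. For the kernels we construct, the bounds on $k$ and its
derivatives, and therefore on $M$, depend only on $A$ and $r$. This is why
$T=[0,\infty)$ is allowed whenever (A) holds there.

No derivative of $a$ in $x$ has been used. The argument in \cite{jia}
differentiates $k$ twice in $x$ and in $y$, and invokes $a\in C^1$ for this
purpose. In fact the second line of \eqref{ker} shows that $k$ cannot be $C^2$
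unless $a$ is $C^1$ in $x$. The same issue arises for Sturm--Liouville
operators with continuous potential, where it has been handled by Riemann's
function or by smoothing the potential; see \cite[Section 5.1]{cam}. Formulas
\eqref{d2} and \eqref{d3} avoid it, since the only second derivative they
contain is $k_{\xi\eta}$.

Finally, \eqref{key} is simpler than its counterpart in the
Cauchy--Kovalevskaya theorem. For a first order system there is only one
integration, and Cauchy's estimate leaves the divergent integral
$\int_0^xds/(x-s)$. The usual remedies are a norm weighted by the distance to
the boundary, or $n$ intermediate domains for the $n$th approximation. Here
two integrations stand against one time derivative, and neither remedy is
needed.

\begin{thebibliography}{99}

\bibitem{bkl} D. M. Boskovic, M. Krstic and W. Liu, Boundary control of an
unstable heat equation via measurement of domain-averaged temperature,
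{\it IEEE Trans. Automat. Control} 46 (2001), 2022--2028.

\bibitem{bk} A. Balogh and M. Krstic, Infinite dimensional backstepping-style
feedback transformations for a heat equation with an arbitrary level of
instability, {\it European J. Control} 8 (2002), 165--176.

\bibitem{liu} W. Liu, Boundary feedback stabilization of an unstable heat
equation, {\it SIAM J. Control Optim.} 42 (2003), 1033--1043.

\bibitem{sk} A. Smyshlyaev and M. Krstic, On control design for PDEs with
space-dependent diffusivity or time-dependent reactivity, {\it Automatica} 41
(2005), 1601--1608.

\bibitem{jia} J. Jia, Boundary feedback control of unstable heat equation with
space and time dependent coefficient, arXiv:math/0610253 (2006).

\bibitem{col} D. Colton, The solution of initial-boundary value problems for
parabolic equations by the method of integral operators,
{\it J. Differential Equations} 26 (1977), 181--190.

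\bibitem{mk} T. Meurer and A. Kugi, Tracking control for boundary controlled
parabolic PDEs with varying parameters: combining backstepping and
differential flatness, {\it Automatica} 45 (2009), 1182--1194.

\bibitem{survey} R. Vazquez, J. Auriol, F. Bribiesca-Argomedo and M. Krstic,
Backstepping for partial differential equations: a survey, arXiv:2410.15146
(2024).

\bibitem{bi} Y. Bi, J. Zheng, G. Zhu and J. Zhang, Input-to-state
stabilization of a coupled ODE-PDE system with time-varying coefficients via
composite boundary control, arXiv:2609.06599 (2026).

\bibitem{czz} Q. Chen, J. Zheng and G. Zhu, Exponential stabilization and
continuous dependence of solutions on initial data in different norms for
space-time-varying linear parabolic PDEs, arXiv:2207.00914 (2022).

\bibitem{nag} M. Nagumo, \"Uber das Anfangswertproblem partieller
Differentialgleichungen, {\it Japan. J. Math.} 18 (1942), 41--47.

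\bibitem{ovs} L. V. Ovsyannikov, Singular operator in the scale of Banach
spaces, {\it Dokl. Akad. Nauk SSSR} 163 (1965), 819--822.

\bibitem{wal} W. Walter, An elementary proof of the Cauchy--Kowalevsky
theorem, {\it Amer. Math. Monthly} 92 (1985), 115--126.

\bibitem{bie} A. Bielecki, Une remarque sur la m\'ethode de
Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations
diff\'erentielles ordinaires, {\it Bull. Acad. Polon. Sci. Cl. III} 4 (1956),
261--264.

\bibitem{cam} H. M. Campos, Standard transmutation operators for the one
dimensional Schr\"odinger operator with a locally integrable potential,
arXiv:1608.06573 (2016).

\end{thebibliography}
\end{document}
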